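\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cu}{\mathfrak i}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\DeclareMathOperator{\wind}{wind}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Filling holes in the spectrum of semi-infinite band Toeplitz matrices by finite corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T(a)$ be the semi-infinite Toeplitz matrix with symbol $a(z)=\sum_{i=-m}^na_iz^i$, where $m,n\ge1$ and $a_{-m}a_n\ne0$, and let $E$ have finitely many nonzero entries. We determine the bandwidths $(m,n)$ for which the quasi-Toeplitz matrix $T(a)+E$ can have infinitely many eigenvalues in $\ell^2$ that $T(a)$ does not have. If $\gcd(m,n)=1$ or $m=n=2$, then for all $a$ and $E$ the eigenspaces of the two matrices have equal dimension at all but finitely many points, and their finite sections have the same limiting eigenvalue distribution. For every other pair $(m,n)$ there are $a$ and $E$ such that a whole component of the resolvent set of $T(a)$ consists of eigenvalues of $T(a)+E$, and both conclusions fail. For a symbol with a simple critical value, we identify the components that can be filled. One example changes a single entry, and disproves a conjecture of B\"ottcher and Grudsky on spectral value sets.
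\end{abstract}

\section{Introduction}
A finitely representable quasi-Toeplitz (QT) matrix is an operator on $\ell^2$ of the form $A=T(a)+E$. Here $T(a)=(a_{j-i})_{i,j\ge1}$ has the symbol $a(z)=\sum_{i=-m}^na_iz^i$, with complex coefficients, and $E$ is a \emph{finite correction}, that is, a matrix with finitely many nonzero entries. We always assume $m,n\ge1$ and $a_{-m}a_n\ne0$, and we say that $a$ has \emph{type} $(m,n)$. In queueing models and in difference schemes on a half-line, $a$ describes the interior and $E$ the boundary; see \cite{bmm,bmr}.

The curve $a(\T)$, where $\T$ is the unit circle, cuts the plane into components. Bini, Iannazzo, Meini, Meng and Robol \cite{source} compute the eigenvalues of $A$ one component at a time. Their algorithm first tests whether the component is a continuous set of eigenvalues. If the test fails, Newton's iteration is applied to a determinant in order to find isolated eigenvalues. The test can succeed only where $a-\lambda$ has positive winding number, and such a component already consists of eigenvalues of $T(a)$. This suggests a question: \emph{for which bandwidths can a finite correction create a continuous set of eigenvalues of its own?}

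The closest earlier work is that of B\"ottcher and Grudsky \cite{jump}. They conjectured that the spectral value sets $\bigcup_{\|K\|<\epsilon}\spec(T(a)+XKY)$ cannot jump as $\epsilon$ varies if $X$ or $Y$ is compact. They proved this for certain $X,Y$ and for several classes of symbols, including Hessenberg matrices and small bandwidths. The idea of using the monodromy group of the symbol in such problems is theirs. Changes of one entry of a large band Toeplitz matrix are studied in \cite{bes}. For block tridiagonal Toeplitz matrices, Koekenbier and Schulz-Baldes \cite{ks} show that boundary perturbations preserve the arcs of the limiting spectrum, under nondegeneracy conditions that hold for generic data. Here we consider every scalar symbol of a given type and every finite correction.

\subsection{Main results}
We call a \emph{hole} a bounded component of $\C\setminus a(\T)$ with winding number zero, so that $T(a)-\lambda I$ is invertible on it. We say that $E$ \emph{fills} a component if all its points are eigenvalues of $T(a)+E$. The symbol $a$ is \emph{rigid} if, for every finite correction $E$,
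\[
\dim\ker(T(a)+E-\lambda I)=\dim\ker(T(a)-\lambda I)\quad\hbox{for all but finitely many }\lambda\in\C .
\]
The answer to the question is arithmetic. We prove in Theorem \ref{th:main} that all symbols of type $(m,n)$ are rigid if
\begin{equation}\label{eq:cond}
\gcd(m,n)=1\quad\hbox{or}\quad m=n=2,
\end{equation}
and that for every other type some symbol has a hole which is filled by a finite correction. Condition \eqref{eq:cond} is also necessary and sufficient for the limiting eigenvalue distribution of the finite sections to be unaffected by $E$, for all $a$ of type $(m,n)$ and all finite corrections $E$ (Theorem \ref{th:sections}).

The narrowest bands that violate \eqref{eq:cond} have $m+n=6$. An example is
\begin{equation}\label{eq:example}
a(z)=81z^{-2}-108z^{-1}+144z-96z^2+64z^4,\qquad E=-72\,\bm e_1\bm e_2^T,
\end{equation}
where $\bm e_j$ is the $j$-th coordinate vector. Every $\lambda$ near $0$ is an eigenvalue of $T(a)+E$, although $T(a)-\lambda I$ is invertible. If $-72$ is replaced by any other number, the hole containing $0$ has no eigenvalue at all. Thus the conjecture of \cite{jump} is false. We are not aware of an earlier counterexample. On the other hand, the conjecture holds for rigid symbols when $X$ and $Y$ have finitely many nonzero entries (Proposition \ref{prop:jump}).

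For an individual symbol, the problem is equivalent to a question on linear dependence of points on rational curves (Theorem \ref{th:curve}). We solve it explicitly when $a$ has at least one simple critical value (Theorem \ref{th:simple}). In that case, write $a=b\circ c$, where $c$ is a Laurent polynomial and $b$ is a polynomial of maximal degree. Then the single QT matrix $b(T(c))$ fills every component that can be filled. Without the assumption other mechanisms appear. One is a parity law for products of skew-symmetric Toeplitz matrices. Another fills a hole of a symbol of type $(5,5)$ for which $\deg b=1$.

\subsection{Paper organization}
Section \ref{sec:prel} collects the known facts that we use. Section \ref{sec:red} describes the eigenspaces by means of rational curves. Section \ref{sec:rigid} contains the restrictions on the eigenvalues, and Section \ref{sec:fill} the constructions and the classification of the types. Section \ref{sec:appl} treats finite sections and spectral value sets. Section \ref{sec:concl} lists some open problems.

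\section{Preliminaries}\label{sec:prel}
Set $d=m+n$ and $\bm v(z)=(1,z,z^2,\ldots)^T$, and write $A_N$ for the leading $N\times N$ submatrix of $A$. The function $a(z)-\lambda$ has $d$ zeros in $\C\setminus\{0\}$. They are distinct unless $\lambda$ belongs to the finite set $\Sigma$ of critical values of $a$. Let $Z(\lambda)$ be the set of the zeros of modulus less than $1$, and let $p(\lambda)$ be their number, counted with multiplicity. For $\lambda\notin a(\T)$ we have $p(\lambda)=m+\wind(a-\lambda)$.

\subsection{Band Toeplitz matrices}\label{sec:toep}
The following facts can be found in \cite{book}. For $\lambda\notin a(\T)$, the operator $T(a)-\lambda I$, and hence also $A-\lambda I$, is Fredholm of index $\wind(a-\lambda)$. Moreover, $T(a)-\lambda I$ is invertible if and only if $\lambda\notin a(\T)$ and $\wind(a-\lambda)=0$. In this case the matrices $T(a)_N-\lambda I$ have uniformly bounded inverses for large $N$.

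For Laurent polynomials $c$ and $g$, a direct computation gives
\begin{equation}\label{eq:prod}
\bigl(T(c)T(g)-T(cg)\bigr)_{i,j}=-\sum_{k\le0}c_{k-i}g_{j-k},
\end{equation}
which is a finite correction. By induction, $b(T(c))-T(b\circ c)$ is a finite correction for every polynomial $b$.

Let $\Lambda(a)$ be the set of those $\lambda$ for which the $m$-th and the $(m+1)$-st zero of $a-\lambda$, ordered by modulus, have the same modulus. It is a finite union of analytic arcs \cite{ss}, so it has planar measure zero. The normalized eigenvalue counting measures of $T(a)_N$ converge weakly to a probability measure $\nu_a$ supported on $\Lambda(a)$ \cite{hirschman}.

\subsection{The monodromy group}
Fix $\lambda_0$ of large modulus. Number the zeros $\xi_1,\ldots,\xi_d$ of $a-\lambda_0$ so that those close to $0$ have indices in $J_\infty=\{1,\ldots,m\}$. Continuation along a path in $\C\setminus\Sigma$ from $\lambda_0$ to $\lambda$ gives a numbering of the zeros of $a-\lambda$. We use only numberings obtained in this way.

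Closed paths give a group $G$ of permutations of $\{1,\ldots,d\}$, the monodromy group. It is transitive, since $\C\setminus(\{0\}\cup a^{-1}(\Sigma))$ is connected. As $a$ has poles of orders $m$ and $n$ at $0$ and $\infty$, a large circle gives an element $\sigma\in G$ which is an $m$-cycle on $J_\infty$ and an $n$-cycle on its complement.

Every $G$-invariant partition of the zeros is the partition into fibres of $c$, for some decomposition $a=b\circ c$ into rational functions; see \cite[Section 2]{pakovich}. The group is primitive if only the two trivial partitions are invariant. We need the following theorem of Marggraf.

\begin{lemma}\label{lem:marggraf}\cite[Theorem 13.5]{wielandt}
Suppose that a primitive group of degree $d$ has a subgroup which fixes $d-k$ points and is transitive on the other $k$, where $1<k<d/2$. Then the group is alternating or symmetric.
\end{lemma}

\section{Analysis of the eigenspaces}\label{sec:red}
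By a \emph{curve} we mean a column vector $\bm\gamma(z)$ of $m$ rational functions. For all but finitely many $\lambda$ we may define
\[
\delta_{\bm\gamma}(\lambda)=p(\lambda)-\rank\,[\bm\gamma(\xi)]_{\xi\in Z(\lambda)} .
\]
The curve is \emph{admissible} if $\delta_{\bm\gamma}(\lambda)=0$ for all large $|\lambda|$. Consider the substitution
\begin{equation}\label{eq:equiv}
\bm\gamma(z)\ \longmapsto\ \phi(z)M(a(z))\bm\gamma(z),
\end{equation}
where $\phi\not\equiv0$ is a rational function and $M$ is a rational $m\times m$ matrix with $\det M\not\equiv0$. It changes $\delta_{\bm\gamma}$ at finitely many points only, because $a(\xi)=\lambda$ for all $\xi\in Z(\lambda)$.

\subsection{From corrections to curves}
We adapt the Vandermonde reduction of \cite{source}. Choose $k\ge0$ such that the nonzero entries of $E$ lie in its first $k+m$ rows, and let $\lambda\notin\Sigma$. The rows of index greater than $k+m$ of $(A-\lambda I)\bm v=0$ form a difference equation for $v_{k+1},v_{k+2},\ldots$, with characteristic polynomial $z^m(a(z)-\lambda)$. Their solutions in $\ell^2$ are therefore
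\[
\bm v=\begin{bmatrix}\bm x\\ \sum_{\xi\in Z(\lambda)}\alpha_\xi\bm v(\xi)\end{bmatrix},\qquad \bm x\in\C^k,\quad\alpha_\xi\in\C,
\]
and this representation is unique.

Let $\bm h_0(z)$ consist of the first $k$ entries of $(A-a(z)I)[0_k;\bm v(z)]$, and $\bm h(z)$ of the next $m$. These entries are Laurent polynomials. The remaining $k+m$ equations are
\[
(A_k-\lambda I)\bm x+\sum_\xi\alpha_\xi\bm h_0(\xi)=0,\qquad C\bm x+\sum_\xi\alpha_\xi\bm h(\xi)=0,
\]
where $C$ is the $m\times k$ block of $A$ below $A_k$. If $\lambda\notin\spec(A_k)$, elimination of $\bm x$ leaves $\sum_\xi\alpha_\xi\bm\gamma(\xi)=0$, where
\[
\bm\gamma(z)=\bm h(z)-C(A_k-a(z)I)^{-1}\bm h_0(z).
\]
Hence $\dim\ker(A-\lambda I)=\delta_{\bm\gamma}(\lambda)$ for $\lambda\notin\Sigma\cup\spec(A_k)$. The curve is admissible because $A$ is bounded.

If $k=0$, then $\bm\gamma=\bm h$. Denoting by $E_1$ the first $m$ rows of $E$, we recover the matrix $W$ of \cite{source}:
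\begin{equation}\label{eq:W}
z^m\bm h(z)=W\bm v(z),\qquad W=[-B,\ E_1],\qquad B=\begin{bmatrix}a_{-m}&\cdots&a_{-1}\\&\ddots&\vdots\\&&a_{-m}\end{bmatrix}.
\end{equation}
For $E=0$ the relevant rank is that of a Vandermonde matrix, so that
\begin{equation}\label{eq:kerT}
\dim\ker(T(a)-\lambda I)=\max(p(\lambda)-m,0),\qquad\lambda\notin\Sigma .
\end{equation}

\subsection{From curves to corrections}
Suppose first that the curve is polynomial and has the form
\begin{equation}\label{eq:normal}
\bm\gamma(z)=[C_0,\ C_1]\,\bm v(z),\qquad C_0\in\C^{m\times m},\quad\det C_0\ne0 .
\end{equation}
Then $E_1=-BC_0^{-1}C_1$ gives $W\bm v(z)=-BC_0^{-1}\bm\gamma(z)$. By \eqref{eq:W}, this correction satisfies $\dim\ker(A-\lambda I)=\delta_{\bm\gamma}(\lambda)$ for $\lambda\notin\Sigma$.

Every admissible curve can be brought to the form \eqref{eq:normal} by a substitution \eqref{eq:equiv}. Indeed, for large $|\lambda|$ let $\xi_1,\ldots,\xi_m$ be the zeros close to $0$ and set
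\[
M_0(\lambda)=(\xi_j^{i-1})_{i,j=1}^m\,[\bm\gamma(\xi_1),\ldots,\bm\gamma(\xi_m)]^{-1}.
\]
This invertible matrix does not depend on the order of the zeros. Being algebraic and single-valued near $\infty$, it is meromorphic at $\infty$. For small $z\ne0$ it satisfies $M_0(a(z))\bm\gamma(z)=(1,z,\ldots,z^{m-1})^T$. A sufficiently long truncation $M$ of the Laurent series of $M_0$ at $\infty$ is rational, has $\det M\not\equiv0$, and satisfies
\[
M(a(z))\bm\gamma(z)=(1,z,\ldots,z^{m-1})^T+O(z^m),\qquad z\to0 .
\]
Multiplying by a common denominator $\phi$ with $\phi(0)=1$, we obtain \eqref{eq:normal} with $C_0$ unit upper triangular. We have proved the following.

\begin{theorem}\label{th:curve}
For every finite correction $E$ there is an admissible curve $\bm\gamma$ such that
\[
\dim\ker(T(a)+E-\lambda I)=\delta_{\bm\gamma}(\lambda)\quad\hbox{for all but finitely many }\lambda\in\C .
\]
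Conversely, for every admissible curve this holds with a finite correction supported in the first $m$ rows.
\end{theorem}

\subsection{The rank function}
The next lemma links different values of $\lambda$.

\begin{lemma}\label{lem:rank}
Let $\bm\gamma$ be an admissible curve. There are a finite set $F\supset\Sigma$ and a function $r$ on the subsets of $\{1,\ldots,d\}$ such that
\[
\rank\,[\bm\gamma(\xi_j(\lambda))]_{j\in J}=r(J)
\]
for all $J$, all $\lambda\notin F$ and all numberings of the zeros. The function $r$ is $G$-invariant and $r(J_\infty)=m$.
\end{lemma}
\begin{proof}
Each minor $\Delta$ of $[\bm\gamma(\xi_j(\lambda))]_{j=1}^d$ is the germ at $\lambda_0$ of an algebraic function. If $\Delta\equiv0$, all its continuations vanish. Otherwise its irreducible equation $\sum_lq_l(\lambda)\Delta^l=0$, with polynomial coefficients, has $q_0\not\equiv0$, and no continuation vanishes outside the zeros of $q_0$. Let $F$ consist of these zeros, for all nonzero minors, together with $\Sigma$ and the values of $a$ at the poles of $\bm\gamma$ in $\C\setminus\{0\}$. Outside $F$ the ranks depend neither on $\lambda$ nor on the path. Independence of the path gives the invariance, and $r(J_\infty)=m$ is admissibility.
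\end{proof}

\begin{proposition}\label{prop:dich}
A component $\Omega$ of $\C\setminus a(\T)$ is either filled by the finite correction $E$ or contains finitely many eigenvalues of $T(a)+E$.
\end{proposition}
\begin{proof}
No zero crosses $\T$ along a path in $\Omega\setminus\Sigma$. By Theorem \ref{th:curve} and Lemma \ref{lem:rank}, $\dim\ker(A-\lambda I)$ is constant on $\Omega$ outside a finite set. If the constant is positive, the exceptional points are eigenvalues too, since the injective Fredholm operators form an open set.
\end{proof}

\section{Restrictions on the eigenvalues}\label{sec:rigid}
In this section $E$ is an arbitrary finite correction and $r$ is the rank function of its curve. If $G$ is transitive on the subsets of cardinality $m$, then $r(J)=m$ for all these subsets, and so $r(J)=\min(|J|,m)$ for every $J$. Theorem \ref{th:curve} and \eqref{eq:kerT} then show that $a$ is rigid.

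\subsection{Coprime bandwidths and pentadiagonal matrices}
\begin{proposition}\label{prop:rigid}
If \eqref{eq:cond} holds, every symbol of type $(m,n)$ is rigid.
\end{proposition}
\begin{proof}
Let $\gcd(m,n)=1$. We show that $G$ is transitive on the subsets of cardinality $m$. If $m=1$ or $n=1$, this is the transitivity of $G$. Otherwise, $\sigma^n$ is an $m$-cycle on $J_\infty$ and $\sigma^m$ is an $n$-cycle on its complement. Consider an invariant partition. A class that meets both $J_\infty$ and its complement contains a fixed point of each cycle. It is then invariant under both, so it is the whole set. If there is no such class, the common size of the classes divides $m$ and $n$, so it is $1$. Thus $G$ is primitive, and Lemma \ref{lem:marggraf} with $k=\min(m,n)$ gives the claim.

Let $m=n=2$. By transitivity $r(\{j\})=1$ for all $j$. The condition $r(\{i,j\})=1$ defines an invariant equivalence relation, in which $1$ and $2$ are inequivalent. If the classes are singletons, then $r(J)=\min(|J|,2)$ and we are done. Otherwise we may assume that the classes are $\{1,3\}$ and $\{2,4\}$, and $r(J)=\min(|J|,2)$ unless $J$ is a class. It remains to see that $Z(\lambda)$ is never a class.

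The group $G$ permutes the functions $\xi_1\xi_3$ and $\xi_2\xi_4$. Both are bounded near $\Sigma$. They are also bounded at infinity, where each is the product of a zero of order $|\lambda|^{-1/2}$ and one of order $|\lambda|^{1/2}$. By Liouville's theorem their sum and product are constant, so both functions are constant. They are equal, because $G$ interchanges them. If $Z(\lambda)$ were a class, one of them would have modulus less than $1$ and the other would not.
\end{proof}

\subsection{Symbols with a simple critical value}
A critical value $\lambda$ is \emph{simple} if $a-\lambda$ has exactly $d-1$ distinct zeros.

\begin{theorem}\label{th:simple}
Assume that $a$ has a simple critical value. Write $a=b\circ c$, where $c$ is a Laurent polynomial and $b$ is a polynomial of the largest possible degree. Then, for every finite correction $E$ and all but finitely many $\lambda\in\C$,
\begin{equation}\label{eq:extremal}
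\dim\ker(T(a)+E-\lambda I)\le\sum_{b(\mu)=\lambda}\dim\ker(T(c)-\mu I)=\dim\ker\bigl(b(T(c))-\lambda I\bigr).
\end{equation}
A component $\Omega$ of $\C\setminus a(\T)$ can be filled by a finite correction if and only if $\wind(c-\mu)>0$ for some $\mu\in b^{-1}(\Omega)$. If $\deg b=1$, then $a$ is rigid.
\end{theorem}
\begin{proof}
A loop around the simple critical value gives a transposition in $G$. Write $i\approx j$ if $i=j$ or if the transposition $(i\,j)$ is in $G$. This is an invariant equivalence relation. Its classes $J_1,\ldots,J_s$ have a common size $e\ge2$, and $G$ contains every permutation that preserves each class.

The classes are the fibres of $\tilde c$ in a decomposition $a=\tilde b\circ\tilde c$ into rational functions. Recall that $a^{-1}(\infty)=\{0,\infty\}$. If $\tilde c(0)\ne\tilde c(\infty)$, then $\tilde c$ is totally ramified at $0$ and $\infty$, so $a$ is a function of $z^e$. The multiple zeros of $a-\lambda$ then come in groups of $e$, which contradicts the assumption. We may therefore normalize $\tilde c(0)=\tilde c(\infty)=\infty$. Then $\tilde b$ is a polynomial of degree $s$ and $\tilde c$ is a Laurent polynomial, so $s\le\deg b$.

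The fibres of $c$ also form an invariant partition, with classes of size at least $2$. A transposition must preserve each class of such a partition. Hence every fibre of $c$ is a union of sets $J_l$, and $s\le\deg b$ forces the two partitions to coincide. In particular $c$ has type $(m/s,n/s)$, and $J_\infty$ has $m/s$ points in each $J_l$.

Any set with at most $m/s$ points in each class is thus contained in an image of $J_\infty$ under $G$, so its columns are independent. Therefore, for every $J$,
\[
|J|-r(J)\le\sum_{l=1}^s\max\bigl(|J\cap J_l|-m/s,\,0\bigr).
\]
Take for $J$ the index set of $Z(\lambda)$ and apply \eqref{eq:kerT} to $c$. This gives the inequality in \eqref{eq:extremal}. The equality holds whenever $b-\lambda$ has simple zeros.

The criterion for $\Omega$ follows from \eqref{eq:extremal} and Proposition \ref{prop:dich}, since $b(T(c))-T(a)$ is a finite correction. If $s=1$, then $G$ is the symmetric group, so $a$ is rigid.
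\end{proof}

\section{Filling a hole}\label{sec:fill}
By Proposition \ref{prop:dich}, it is enough to produce a nonempty open set of eigenvalues of $A$ on which $\wind(a-\lambda)=0$. A component that meets this set is filled, and it is bounded because $A$ is bounded.

\subsection{The case of unequal bandwidths}\label{sec:unequal}
Let $c_*(z)=9z^{-1}+8z^2$. We have
\[
zc_*(z)=8z^3+9,\qquad z(c_*(z)-12)=(2z+3)(4z^2-6z+3).
\]
The first polynomial has no zero in the closed unit disk. The zeros of the second have moduli $3/2$, $\sqrt3/2$ and $\sqrt3/2$. Thus $\wind(c_*)=-1$ and $\wind(c_*-12)=1$.

Assume that $m\ne n$ and $s=\gcd(m,n)>1$, and set $m'=m/s$, $n'=n/s$. If $n'\ge2$, define
\[
c(z)=c_*(z)+\epsilon(z^{-m'}+z^{n'})
\]
with a small $\epsilon>0$. If $n'=1$, then $m'\ge2$, and we use $c_*(1/z)$ in place of $c_*(z)$. In both cases $c$ has type $(m',n')$, and its winding numbers about $0$ and $12$ are $1$ and $-1$ in some order. Set
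\[
b(x)=x(x-12)(x-R)^{s-2},\qquad R>\max_{z\in\T}|c(z)| .
\]
Then $a=b\circ c$ has type $(m,n)$ and $\wind(a)=0$. By the index formula, the eigenvalues of $T(c)$ cover a neighbourhood of $0$ or of $12$. Since $b$ is an open map, the eigenvalues of $A=b(T(c))$ cover a neighbourhood of $0$. So $0$ lies in a hole, which is filled by $E=A-T(a)$.

The choice $c=c_*$, $s=2$ gives \eqref{eq:example}, by \eqref{eq:prod}.

\subsection{The case of equal bandwidths}\label{sec:equal}
The construction above is not available when $m=n$ is prime. In that case $c$ would have type $(1,1)$, and an ellipse does not have winding numbers of both signs. We use instead a product of two skew-symmetric Toeplitz matrices. The result is in the spirit of the mod $2$ index theorems of \cite{as,sb}, but it has a direct proof.

\begin{proposition}\label{prop:parity}
Let $b$ be a polynomial of degree $n\ge3$ with $b(2)=b(-2)=0$. Set
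\[
a(z)=b(z+z^{-1}),\qquad g(z)=\frac{a(z)}{z-z^{-1}},\qquad A=T(z-z^{-1})\,T(g).
\]
Then $A=T(a)+\bm e_1[g_1,\ldots,g_{n-1},0,\ldots]$. A point $\lambda\notin a(\T)\cup\Sigma$ is an eigenvalue of $A$ if and only if the closed curve $a(e^{\cu t})$, $0\le t\le\pi$, has odd winding number $w$ about $\lambda$.
\end{proposition}
\begin{proof}
Since $(z+z^{-1})^2-4=(z-z^{-1})^2$, the function $g$ is a Laurent polynomial of type $(n-1,n-1)$. The form of the correction follows from \eqref{eq:prod}.

We compute the curve $\bm h=(h_1,\ldots,h_n)^T$ of \eqref{eq:W}. The functions $zh_2,\ldots,zh_n$ form a basis of the span of $1,z^{-1},\ldots,z^{2-n}$. The first row of $A$ is the second row of $T(g)$, so
\[
zh_1(z)=\sum_{j\ge1}g_{j-2}z^j-(z^2-1)g(z)=g(z)-\sum_{j=3-n}^0g_{j-2}z^j .
\]
Up to the factor $z$ and a constant invertible matrix, the curve is thus $(1,z^{-1},\ldots,z^{2-n},g(z))^T$.

As $a(1/z)=a(z)$, the set $Z(\lambda)$ has $n$ points $\xi_j$, and the other zeros are $\eta_j=1/\xi_j$. We have $\lambda\ne a(1)=0$ and
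\[
g(\xi_j)=\frac{\lambda}{\xi_j-\eta_j}=\frac\lambda2\Bigl(\frac1{1-\eta_j}+\frac1{-1-\eta_j}\Bigr).
\]
The determinant with columns $(1,\eta_j,\ldots,\eta_j^{n-2},g(\xi_j))^T$ is the Vandermonde determinant of the $\eta_j$ times the divided difference of the last row at these nodes. The divided difference of $\eta\mapsto1/(x-\eta)$ is $1/\psi(x)$, where $\psi(x)=\prod_j(x-\eta_j)$. Hence $\lambda$ is an eigenvalue if and only if $\psi(-1)=-\psi(1)$.

Now $a(z)-\lambda$ is a constant multiple of $\psi(z)\psi(1/z)$, and $\psi$ has a continuous logarithm $L$ on the closed unit disk. Up to an additive constant, $L(e^{\cu t})+L(e^{-\cu t})$ is a continuous logarithm of $a(e^{\cu t})-\lambda$. Its increment over $[0,\pi]$ is
\[
2L(-1)-2L(1)=2\pi\cu w .
\]
Therefore $\psi(-1)=(-1)^w\psi(1)$.
\end{proof}

For $n\ge3$ take $b(x)=(4-x^2)(1+\cu x/n)^{n-2}$. On $(-2,2)$ this polynomial does not vanish, and its argument $(n-2)\arctan(x/n)$ is strictly increasing, with values in $(-\pi,\pi)$. So $b(x)$ describes a Jordan curve once as $x$ runs over $[-2,2]$. The symbol $a$ describes this curve once in each direction. The interior is therefore a hole, on which $w=\pm1$, and it is filled by a correction of rank one.

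We can now classify the types.

\begin{theorem}\label{th:main}
For $m,n\ge1$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\gcd(m,n)=1$ or $m=n=2$;
\item[(ii)] every symbol of type $(m,n)$ is rigid;
\item[(iii)] $\spec(T(a)+E)\setminus\spec(T(a))$ is finite for every $a$ of type $(m,n)$ and every finite correction $E$;
\item[(iv)] no finite correction fills a hole of a symbol of type $(m,n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition \ref{prop:rigid} shows that (i) implies (ii). For $\lambda\notin\spec(T(a))$ the operator $A-\lambda I$ has index zero, so it is invertible unless it has a nontrivial kernel. Hence (ii) implies (iii), which clearly implies (iv). If (i) fails, then either $m\ne n$ and $\gcd(m,n)>1$, or $m=n\ge3$. The two constructions above show that (iv) fails.
\end{proof}

\subsection{A symbol without polynomial decomposition}\label{sec:golden}
Both constructions use symbols $b\circ c$ with $\deg b>1$. Such a decomposition is not necessary. Let $\varphi=(1+\sqrt5)/2$ and
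\begin{equation}\label{eq:golden}
a(z)=z^{-5}(z+\varphi^{-1})^4(z-\varphi)^4(z-\varphi^5)^2 .
\end{equation}
The ten zeros of $a-\lambda$ will correspond to the pairs of roots of a quintic. Laurent polynomials of this kind are known from \cite{mueller,ppz}.

\begin{proposition}
The symbol \eqref{eq:golden} is not a polynomial of degree greater than $1$ in a Laurent polynomial. A correction of size $5\times4$ fills the component containing $0$, which has winding number $-1$. For a suitable $\rho>1$, a correction of the same size fills a hole of $a(\rho z)$.
\end{proposition}
\begin{proof}
In such a decomposition the inner function would have type $(1,1)$, so $a(\kappa/z)=a(z)$ for some $\kappa$. The only double zero $\varphi^5$ would be fixed by $z\mapsto\kappa/z$, giving $\kappa=\varphi^{10}$. But $\kappa/\varphi$ is not a zero of $a$.

Let $f(x)=x(x-1)^4$, $\Phi(t)=1+t+t^2+t^3+t^4$, and
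\[
x(t)=\frac{t^4}{\Phi(t)},\qquad y(t)=\frac1{\Phi(t)}=x(1/t),\qquad u=t+\frac1t,\qquad z=\frac{\varphi u-1}{u+\varphi}.
\]
Thus $z$ determines the unordered pair $\{x(t),y(t)\}$. We have
\[
f(x(t))=f(y(t))=\frac{t^4(1+t)^4(1+t^2)^4}{\Phi(t)^5}=\frac{u^4(u+2)^2}{(u^2+u-1)^5}=\beta\,a(z)
\]
for a constant $\beta\ne0$. The last equality holds because $u=0,\infty,-2,\varphi^{-1},-\varphi$ correspond to $z=-\varphi^{-1},\varphi,\varphi^5,0,\infty$, respectively.

For $k=0,\ldots,4$ set
\[
\gamma_k=x(t)^k+y(t)^k=\frac{t^{2k}+t^{-2k}}{(u^2+u-1)^k}.
\]
The numerator is a polynomial of degree $2k$ in $u$, and it does not vanish when $t^5=1$. So $\gamma_k$ is a Laurent polynomial in $z$ with extreme powers $z^{-k}$ and $z^k$. The curve $z^4\bm\gamma(z)$ then has the form \eqref{eq:normal} and degree $8$. It is realized by a correction $E$ of size $5\times4$.

For small $\lambda\ne0$, the equation $f(x)=\beta\lambda$ has four roots $x_j=1+\cu^j\tau+O(\tau^2)$, where $\tau^4=\beta\lambda$ and $j$ is taken modulo $4$. Put $t_j=(x_{j+1}-1)/(x_j-1)\ne1$. From $f(x_j)=f(x_{j+1})$ we get $x_j=t_j^4x_{j+1}$, and then $x_{j+1}\Phi(t_j)=1$. That is, $(x_j,x_{j+1})=(x(t_j),y(t_j))$. The corresponding points $z_j$ are four distinct zeros of $a-\lambda$. As $\lambda\to0$ we have $t_j\to\cu$ and $z_j\to-\varphi^{-1}$, so $z_j\in Z(\lambda)$. Moreover,
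\[
\sum_{j=0}^3(-1)^j\gamma_k(z_j)=\sum_{j=0}^3(-1)^j(x_j^k+x_{j+1}^k)=0 .
\]
Hence every small $\lambda\ne0$ is an eigenvalue of $A=T(a)+E$, and the component containing $0$ is filled. Its winding number is $4-5=-1$.

Finally, choose a small $\lambda_1\notin\Lambda(a)$, and $\rho$ strictly between the fifth and the sixth modulus of the zeros of $a-\lambda_1$. Then $\rho>1$. With $D=\hbox{diag}(\rho,\rho^2,\ldots)$, the matrix $D^{-1}AD$ has symbol $a(\rho z)$ and correction $D^{-1}ED$. The new symbol has winding number zero near $\lambda_1$. Since $D^{-1}$ is bounded and injective, every eigenvalue of $A$ is an eigenvalue of $D^{-1}AD$.
\end{proof}

\section{Finite sections and spectral value sets}\label{sec:appl}
\subsection{The limiting eigenvalue distribution}
The eigenvalues of $A_N$ serve in \cite{source} as starting points for Newton's iteration. Let $\nu_N$ be their normalized counting measure, and set
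\[
U_N(\lambda)=\frac1N\log|\det(A_N-\lambda I)|,\qquad U(\lambda)=\int\log|\lambda-x|\,d\nu_a(x).
\]
The measures $\nu_N$ are supported in a fixed disk. If a subsequence converges weakly, its potentials $U_N$ converge in $L^1_{\rm loc}$ to the potential of the limit, and a further subsequence converges almost everywhere.

Fix $\lambda\notin\spec(T(a))$, and let $E$ be supported in its leading $k\times k$ block. The vector $\bm x=(T(a)-\lambda I)^{-1}\bm e_j$ is in $\ell^2$ and eventually satisfies a homogeneous difference equation with constant coefficients, so it decays exponentially. Its truncation to length $N$ therefore solves $(T(a)_N-\lambda I)\bm y=\bm e_j$ with an exponentially small residual. By the uniform bound recalled in Section \ref{sec:toep}, the leading $k\times k$ block of $(T(a)_N-\lambda I)^{-1}$ converges exponentially to the leading block $R(\lambda)$ of $(T(a)-\lambda I)^{-1}$. Thus, for some $\theta=\theta(\lambda)\in(0,1)$,
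\[
\frac{\det(A_N-\lambda I)}{\det(T(a)_N-\lambda I)}=\det(I+E_kR(\lambda))+O(\theta^N).
\]
The determinant on the right vanishes exactly when $\lambda\in\spec(A)$. The same uniform bound keeps the eigenvalues of $T(a)_N$ away from $\lambda$, so $\frac1N\log|\det(T(a)_N-\lambda I)|$ tends to the finite number $U(\lambda)$. Hence, for $\lambda\notin\spec(T(a))$,
\begin{equation}\label{eq:pot}
\lim_NU_N(\lambda)=U(\lambda)\ \hbox{ if }\lambda\notin\spec(A),\qquad
\limsup_NU_N(\lambda)<U(\lambda)\ \hbox{ if }\lambda\in\spec(A).
\end{equation}

\begin{theorem}\label{th:sections}
If \eqref{eq:cond} holds, then $\nu_N\to\nu_a$ weakly for every $a$ of type $(m,n)$ and every finite correction $E$. If a finite correction fills a hole of $a$, then no subsequence of $\nu_N$ converges weakly to $\nu_a$. The latter happens for some $a$ and $E$ whenever \eqref{eq:cond} fails.
\end{theorem}
\begin{proof}
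If a hole is filled, the strict inequality in \eqref{eq:pot} holds on an open set. No subsequence of $U_N$ can then converge to $U$ almost everywhere. Together with Theorem \ref{th:main}, this proves the last two claims.

Assume \eqref{eq:cond}. For $\rho>0$ and $D=\hbox{diag}(\rho,\rho^2,\ldots)$, the QT matrix $D^{-1}AD$ has symbol $a(\rho z)$, of type $(m,n)$. It has the same functions $U_N$ and $U$ as $A$, because the finite sections are similar. If $\lambda\notin\Lambda(a)$, a rational $\rho$ lies strictly between the $m$-th and the $(m+1)$-st modulus of the zeros of $a-\lambda$, and then $T(a(\rho z))-\lambda I$ is invertible. Apply Theorem \ref{th:main}(iii) and \eqref{eq:pot} for each rational $\rho$. We obtain $U_N\to U$ outside the union of $\Lambda(a)$ and a countable set. Every weak limit point of $\nu_N$ thus has potential $U$ almost everywhere, and so equals $\nu_a$.
\end{proof}

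\subsection{Jumps of spectral value sets}
Let $a$ be the symbol in \eqref{eq:example}, and let $\Omega$ be the hole containing $0$. For $\lambda\in\Omega$, the operator $T(a)+\omega\bm e_1\bm e_2^T-\lambda I$ fails to be invertible exactly when $1+\omega\,\bm e_2^T(T(a)-\lambda I)^{-1}\bm e_1=0$. This holds throughout $\Omega$ for $\omega=-72$. Therefore
\[
\bigl((T(a)-\lambda I)^{-1}\bigr)_{2,1}=\frac1{72},\qquad\lambda\in\Omega .
\]
The spectral value set $\bigcup_{|\omega|<\epsilon}\spec(T(a)+\omega\bm e_1\bm e_2^T)$, which corresponds to $X=\bm e_1\bm e_1^T$ and $Y=\bm e_2\bm e_2^T$, misses $\Omega$ for $\epsilon\le72$ and contains $\Omega$ for $\epsilon>72$. This is a jump.

In general, the part of a spectral value set outside $\spec(T(a))$ is described by $\|Y(T(a)-\lambda I)^{-1}X\|>1/\epsilon$, so a jump requires a positive local maximum of this norm.

\begin{proposition}\label{prop:jump}
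Let $a$ be rigid, and let $X$ and $Y$ have finitely many nonzero entries. Then $\|Y(T(a)-\lambda I)^{-1}X\|$ has no positive local maximum, strict or not, in $\C\setminus\spec(T(a))$.
\end{proposition}
\begin{proof}
Suppose that a local maximum $\kappa>0$ is attained at $\lambda_1$. Choose unit vectors with $\bm y^*Y(T(a)-\lambda_1I)^{-1}X\bm x=\kappa$. By the maximum modulus principle, this equality persists for all $\lambda$ near $\lambda_1$. For these $\lambda$, the vector $(T(a)-\lambda I)^{-1}X\bm x$ is an eigenvector of $T(a)-\kappa^{-1}X\bm x\bm y^*Y$ with eigenvalue $\lambda$. This contradicts rigidity.
\end{proof}

\section{Conclusions and open problems}\label{sec:concl}
For coprime bandwidths and for $m=n=2$, a component of $\C\setminus a(\T)$ consists of eigenvalues of a finitely representable QT matrix exactly when its winding number is positive. The other components contain finitely many eigenvalues. For all remaining bandwidths the winding number is not enough, and the determinant to which Newton's iteration is applied in \cite{source} may vanish identically on a hole.

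We have not classified the individual non-rigid symbols without a simple critical value. Theorem \ref{th:curve} characterizes them, but not by a finite test, and Sections \ref{sec:equal} and \ref{sec:golden} show that several mechanisms are involved. Another open problem is the least rank of a correction that fills a hole for a given type. It is one for $m=n\ge3$, while the corrections of Section \ref{sec:unequal} have larger rank in general.

\end{document}
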